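# Sharp worst-case limits of tuning parameter calibration for $\ell_1$-regularized logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sup-norm guarantees for $\ell_1$-regularized logistic regression, and the calibration schemes built on them, require the tuning parameter to stay below a multiple of $1/s$, where $s$ is the sparsity. We determine how far this restriction can be relaxed. We consider bounded fixed designs with irrepresentability margin $\gamma\in(0,1)$ whose Hessian on the support has eigenvalues at least $c\in(0,1/4)$ and an inverse with bounded row sums. For $s\to\infty$, $n\gg s\log p$, and $p$ at least a large power of $s$, we find the exact worst-case range of usable tuning parameters. This range closes at the sample size
$$n^*=\frac{s^2\log p}{2c^2\{\gamma+(2-\gamma)\log(1-\gamma/2)\}^2}.$$
Slightly above $n^*$, an explicit tuning parameter gives sup-norm error $O(1/s)$ on all such designs. Slightly below $n^*$, there is a design on which the entire path stays at a constant distance from the truth, so that no calibration scheme is consistent. We also show that the testing-based scheme of Li and Lederer needs a constant of order $s^{3/2}$ to be valid on unrestricted grids, and that this order suffices.

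## 1. Introduction

Features in high-dimensional classification data are commonly selected by $\ell_1$-penalized logistic regression, and the outcome depends on a tuning parameter $\lambda$. Li and Lederer (2019) calibrate $\lambda$ by sup-norm tests along the path, following Lepski (1990) and Chichignoud et al. (2016). Their analysis rests on an oracle inequality $\|\hat\beta_\lambda-\beta^*\|_\infty\le C\lambda$. In linear regression with an irrepresentable design, such an inequality holds for every $\lambda$ above the noise level (Wainwright, 2009). In logistic regression, it is proved only below a ceiling.

This paper is about that ceiling. With $c$ the minimal Hessian eigenvalue and $\gamma$ the irrepresentability margin, Li and Lederer require $\lambda\le\gamma c^2/\{100(2-\gamma)s\,c_{\max}\}$, where $c_{\max}$ bounds the Gram matrix of the relevant predictors. The condition goes back to Ravikumar et al. (2010). Bach (2010) requires $\lambda\le\gamma c^{3/2}/(64Rs)$, where $R$ bounds the Euclidean norms of the rows. The general results of Lee et al. (2015) and Li et al. (2015) have similar ceilings that involve third derivatives. All of these are sufficient conditions. The converse of Lee et al. (2015) concerns designs that violate irrepresentability.

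We identify the exact worst-case range of tuning parameters in the regime described in the abstract. Inside the range, the sup-norm error is $O(1/s)$. Outside it, the error can be bounded away from zero. We then show that the ceiling matters for testing-based calibration even with unlimited data, because tests between large tuning parameters can stop the search early.

Section 2 states the results, Section 3 describes the two designs behind the lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

*Notation.* For matrices, $\|\cdot\|_\infty$ is the maximal absolute row sum. We write $\sigma(x)=e^x/(1+e^x)$ and $w=\sigma'$. Subscripts that are sets denote subvectors and submatrices.

## 2. Methodology

### 2.1. Model and assumptions

The design $X\in[-1,1]^{n\times p}$ is fixed and has rows $x_i$. The responses $y_i\in\{0,1\}$ are independent with means $\sigma(x_i^\top\beta^*)$, and $\varepsilon_i=y_i-\sigma(x_i^\top\beta^*)$. The support $S$ of $\beta^*$ has at most $s$ elements. The estimators are
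$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1n\sum_{i=1}^n\big(\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\big)+\lambda\|\beta\|_1\Big\}\qquad(\lambda>0).\tag{1}$$
Let $W=\operatorname{diag}\{w(x_i^\top\beta^*)\}$ and $H=X^\top WX/n$.

**Assumption 1** (Minimal eigenvalue). All eigenvalues of $H_{SS}$ are at least $c>0$.

**Assumption 2** (Irrepresentability). The matrix $M=H_{S^cS}H_{SS}^{-1}$ satisfies $\|M\|_\infty\le1-\gamma$, where $\gamma\in(0,1]$.

These are the conditions that the proofs of Li and Lederer use. Their text displays the transpose of $M$ and scales the columns to unit length. Their proofs, however, use $M$ and $|X_{ij}|\le1$, and their benchmark $c\approx1/4$ corresponds to entries of order one. Their constant $a/c_{\min}$ equals $\|H_{SS}^{-1}\|_\infty$.

Let $\mathcal C$ be the class of pairs $(X,\beta^*)$ that satisfy the above conditions and $\|H_{SS}^{-1}\|_\infty\le3/c$.

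### 2.2. $\ell_\infty$-estimation and support recovery

The range of usable tuning parameters is described by the function and the rescaled noise level
$$F(\ell)=2\ell+(2-\gamma)\log(1-\ell),\qquad\varphi=\frac sc\sqrt{\frac{\log p}{2n}},$$
where $F(\ell)=-\infty$ for $\ell\ge1$.

**Theorem 1** (Exact range of tuning parameters). *Fix $c\in(0,1/4)$ and $\gamma,\delta\in(0,1)$. Let $s\to\infty$, $p\ge s$, and $n/(s\log p)\to\infty$.*

*(a) With probability tending to one, uniformly over $\mathcal C$, every $\lambda$ with $F(s\lambda/c)\ge\varphi+\delta$ yields a unique estimator, and*
$$\operatorname{supp}(\hat\beta_\lambda)\subset S,\qquad\|\hat\beta_\lambda-\beta^*\|_\infty\le9\lambda/c\le9/s.$$

*(b) There are $K,b>0$, depending only on $c,\gamma,\delta$, with the following property. If $p\ge s^K$, there are pairs in $\mathcal C$ such that, with probability tending to one, every $\lambda>0$ with $F(s\lambda/c)\le\varphi-\delta$ and every corresponding minimizer satisfy*
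$$\|\hat\beta_\lambda-\beta^*\|_\infty\ge b,\qquad\operatorname{sign}(\hat\beta_\lambda)\ne\operatorname{sign}(\beta^*).$$
*For large $s$, all columns of these designs have mean square at least $1-\delta$, and $\min_{j\in S}|\beta_j^*|\ge1/(\sqrt s\log s)$.*

The function $F$ is concave, vanishes at zero, and is maximal at $\ell=\gamma/2$. The equation $\varphi=F(\gamma/2)$ is equivalent to $n=n^*$, with $n^*$ as in the abstract. This gives the following consequence.

**Corollary 1** (Sharp sample size). *In the setting of Theorem 1, the following statements hold with probability tending to one.*

*(a) If $n\ge(1+\delta)n^*$, then $\lambda=\gamma c/(2s)$ gives $\|\hat\beta_\lambda-\beta^*\|_\infty\le4.5\gamma/s$, uniformly over $\mathcal C$.*

*(b) If $n\le(1-\delta)n^*$ and $p\ge s^K$, then $\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_\infty\ge b$ for some pairs in $\mathcal C$. Here $K,b>0$ depend only on $c,\gamma,\delta$.*

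Part (b) covers every rule for choosing $\lambda$, including rules that know $\beta^*$. For small $\gamma$, the threshold is about $8s^2\log p/(c^2\gamma^4)$.

Theorem 1 also identifies the ceiling itself. If $n\gg s^2\log p$, then $\varphi\to0$, and the usable range ends at $\ell_\gamma c/s$. Here $\ell_\gamma\in(\gamma/2,\gamma)$ is the positive zero of $F$. No amount of data moves this limit.

### 2.3. Testing-based calibration

Given a finite grid $\Lambda$ and a constant $C$, Li and Lederer select
$$\hat\lambda=\min\big\{\lambda\in\Lambda:\|\hat\beta_{\lambda'}-\hat\beta_{\lambda''}\|_\infty\le C(\lambda'+\lambda'')\text{ for all }\lambda',\lambda''\in\Lambda\cap[\lambda,\infty)\big\}$$
and $\hat S=\{j:|(\hat\beta_{\hat\lambda})_j|\ge3C\hat\lambda\}$. Let $\mathcal T_\lambda$ be the event $4(2-\gamma)\|X^\top\varepsilon\|_\infty/(n\gamma)\le\lambda$. Their guarantee says that for $\lambda^*\in\Lambda$, on $\mathcal T_{\lambda^*}$,
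$$\hat\lambda\le\lambda^*,\qquad\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le3C\lambda^*,\qquad\hat S\supset S\ \text{ if }\min_{j\in S}|\beta_j^*|>6C\lambda^*.\tag{2}$$
They recommend $C=6$, a value derived for nearly orthogonal designs and small $\|\beta^*\|_2$. They regard the ceiling as harmless because the targeted $\lambda^*$ lies far below it. However, the tests also involve all larger grid points.

**Theorem 2** (The constant for unrestricted grids).

*(a) Under Assumptions 1 and 2, the guarantee (2) holds if $\max\Lambda\le\gamma c/(5s)$ and $C\ge1.5\|H_{SS}^{-1}\|_\infty$. It holds for every grid if $C\ge10(s/c)^{3/2}/\gamma$.*

*(b) Fix $\theta\in(0,0.01]$ and a sufficiently large power of two $s$. There are a fixed $\beta^*$ with $|S|=s$ and, for all large $n$, designs with $p=s+2$ such that*
$$\|\beta^*\|_2\le3\theta,\quad\|X_S^\top X_S/n-I\|_\infty\le3\theta,\quad\|H_{SS}-I/4\|_\infty\le\theta,\quad\|M\|_\infty\le10\theta,$$
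*and the following holds with probability tending to one as $n\to\infty$. For every $C\in[1,\theta^2s^{3/2}/30]$ and every grid that meets both $[1/s,1.8/s]$ and $[2.2/s,3/s]$,*
$$\hat\lambda>1.8/s,\qquad|S\setminus\hat S|\ge s/2,\qquad\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\ge\theta/\sqrt s.$$

Part (a) is a finite sample statement. It removes $c_{\max}$ from the original ceiling and, since $c\le c_{\max}/4$, raises the ceiling by a factor of at least 80. By Theorem 1, at most a further factor of five is available.

Part (b) shows that the order $s^{3/2}$ is exact. Its grid condition holds for any geometric grid with ratio at most $4/3$ that runs from the start of the path to below $1/s$. The theorem of Li and Lederer must therefore be read with the ceiling imposed on the whole grid. This ceiling depends on the unknown $s$.

**Remark** (The choice $C=6$). The two irrelevant predictors in part (b) are nearly collinear with each other. The failure of $C=6$ does not depend on this. In a variant with $p=s$, where the whole design is nearly orthonormal, the first two conclusions hold for all $C\in[1,\theta\sqrt s/6]$.

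## 3. Worst-case designs

Both designs arrange predictors in groups whose sizes are orders of Hadamard matrices. They have two kinds of rows.

*Block rows* are constant on each group, and all rows in a block are identical. A block with listed proportion $f$ has $\lceil nf\rceil$ rows. We write $f_r$ for the actual proportion of block $r$.

*Coupling rows* fill the rest of the design. For a group of size $g$, take a Hadamard matrix with constant first row. Each of its other $g-1$ rows has zero sum. Their outer products add up to $g\Pi$, where $\Pi$ projects onto the vectors with zero sum.

The coupling rows form $N$ orbits, with $N$ as large as possible, and leftover rows are zero. In successive orbits, each group receives its $g-1$ patterns cyclically for $\lfloor N/(g-1)\rfloor$ complete cycles, and the zero pattern afterwards. An orbit contains one row for each assignment of signs to its patterns.

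**Design I** (for Theorem 1). Let $\theta>0$ be a small constant, and set
$$K=\theta^{-4},\qquad\eta=\log\frac\theta{1-\theta},\qquad T=\frac{\sqrt s}{\log s},\qquad\omega=\frac{2\log s}T.$$
Let $k$ be the largest power of two below $s/\log s$. Let $m$ be the largest number of the form $2^i12^j$ that is at most $s-k-1$. Such numbers are Hadamard orders by the Kronecker construction, and $m/s\to1$ because $\log12/\log2$ is irrational. The predictors are:

- a group $G_1$ of size $m$ with coefficients $T/m$;
- a group $G_2$ of size $k$ with coefficients $(T-\eta)/k$;
- a baseline predictor, indexed by $0$, with coefficient $\theta$, which equals one on the coupling rows and zero elsewhere;
- two irrelevant groups $G_3,G_4$ of size two;
- the remaining irrelevant predictors, called *decoys*.

In orbit $o$, the decoys receive a fifth pattern $(v_{oj})_j$ with entries $\pm1$, chosen in Lemma 4. Each orbit thus has 32 rows. The blocks are as follows.

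| Block | $G_1$ | $G_2$ | $G_3$ | $G_4$ | Decoys | True logit | Proportion |
|---|---|---|---|---|---|---|---|
| 1 | $1$ | $-1$ | 0 | 0 | $-1$ | $\eta$ | $c/(s\,w(\eta))$ |
| 2 | $\theta$ | $-\theta$ | 0 | 0 | $\chi$ | $\theta\eta$ | $3c/(s\theta\,w(\theta\eta))$ |
| 3 | 0 | $1/(T-\eta)$ | 0 | 0 | 0 | $1$ | $(T-\eta)^2/(k\,w(1))$ |
| 4 | 0 | 0 | $1$ | 0 | $\theta$ | $0$ | $\theta$ |
| 5 | $\omega$ | 0 | 0 | $1$ | 0 | $2\log s$ | $\theta$ |

Let $q_r$ be $f_r$ times the value of $w$ at the true logit of block $r$, and let $J=q_1+\theta^2q_2$. We define $\chi$ by
$$\theta\chi q_2-q_1=(1-\gamma)J,\qquad\text{so that}\qquad\chi\to(2-\gamma)/3+(1-\gamma)\theta.\tag{3}$$

The idea is that small shrinkage on many coordinates lowers the logit in block 1 by an amount $t$ of order one. The resistance of this block saturates like $1-e^{-t}$, while block 2 pushes the decoys into the model linearly in $t$. Their balance is $F(1-e^{-t})=2(1-e^{-t})-(2-\gamma)t$. The baseline predictor and the groups $G_3,G_4$ turn any violation of this balance into a large error in a single coordinate.

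**Design II** (for Theorem 2). Let $m=s/2$, $T=\theta\sqrt m$, and $\alpha=\{4/(5\theta m)\}^{1/2}$. The groups $G_1,G_2$ have size $m$ and coefficients $T/m$ and $2T/m$, respectively. The irrelevant group $G_3$ has size two. There are no other predictors.

| Block | $G_1$ | $G_2$ | $G_3$ | True logit | Proportion |
|---|---|---|---|---|---|
| 1 | $1$ | $-1/2$ | 0 | 0 | $1.6/s$ |
| 2 | $\theta$ | $-\theta/2$ | $1$ | 0 | $12/s$ |
| 3 | $\alpha/2$ | $\alpha$ | 0 | $\sqrt{5\theta}$ | $\theta$ |

Here, block 1 saturates near $\lambda=2/s$. The coefficients in $G_1$ then drop to zero, and those in $G_3$ rise to order $\sqrt s$.

## 4. Discussion

The ceiling on the tuning parameter is a real property of the logistic loss. It fixes the worst-case sample size at which the path contains an accurate estimator, including the leading constant. It also limits the grids on which testing-based calibration works with a constant that does not depend on $s$.

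The lower bounds concern the family (1) on specially constructed designs. They make no claim about typical random designs, refitted estimators, or other penalties. Theorem 1(b) is asymptotic, and its constants $K$ and $b$ deteriorate near the boundary. It rules out sup-norm accuracy and sign recovery, but we do not show that it rules out every thresholding rule.

## Appendix. Proofs of the theorems

Lemmas 1 and 2 give the upper bounds, and Lemmas 3 and 4 prepare Theorem 1(b). We repeatedly use the optimality conditions
$$\frac1n\sum_iX_{ij}\{y_i-\sigma(x_i^\top\hat\beta)\}=\lambda\hat z_j\quad(j=1,\dots,p),\qquad\hat z\in\partial\|\hat\beta\|_1.\tag{4}$$
When (4) is averaged over a group, the coupling rows drop out.

**Lemma 1** (Logistic increments). *Let $\tau>0$, $|u|\le\tau$, $d=\sigma(x+u)-\sigma(x)$, and $h(\tau)=1/(1-e^{-\tau})-1/\tau$. Then*
$$ud\ge w(x)u^2\,\frac{1-e^{-\tau}}\tau,\qquad|d-w(x)u|\le h(\tau)\,ud.$$

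The first inequality is a form of the self-concordance bounds of Bach (2010). The second compares the remainder with $ud$ instead of $w(x)u^2$, and this leads to the exact constant.

*Proof.* Let $u\ne0$. Direct calculation gives
$$\frac{w(x)}d=\frac1{e^u-1}+\sigma(x),\qquad\text{that is,}\qquad\frac{w(x)}d-\frac1u=h(u)-\{1-\sigma(x)\}.\tag{5}$$
The number $h(u)$ is the mean of the density proportional to $e^{uv}$ on $v\in[0,1]$. Hence $h$ is increasing, has values in $(0,1)$, and satisfies $h(-u)=1-h(u)$. Therefore $|w(x)/d-1/u|\le h(|u|)$. Multiplying by $ud>0$ gives the second claim. The same bound gives $|d|\ge w(x)(1-e^{-|u|})$, and concavity of $1-e^{-v}$ yields the first claim. ∎

The next lemma sharpens the primal-dual witness argument of Wainwright (2009) and Ravikumar et al. (2010). Set $\tilde X=X_{S^c}-X_SM^\top$ and
$$\xi=\frac{\|\tilde X^\top\varepsilon\|_\infty}n,\qquad\zeta=\sqrt{\frac cs}\,\frac{\|H_{SS}^{-1/2}X_S^\top\varepsilon\|_2}n\le\frac{\|X_S^\top\varepsilon\|_\infty}n.$$

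**Lemma 2** (Primal-dual witness). *Let Assumptions 1 and 2 hold. Suppose that $\ell=s(\lambda+\zeta)/c<1$, and put $\bar r=(c/s)\{-\log(1-\ell)-\ell\}$. If*
$$\xi+(2-\gamma)\bar r<\gamma\lambda,\qquad\text{or equivalently,}\qquad\xi+\gamma\zeta<cF(\ell)/s,\tag{6}$$
*then $\hat\beta_\lambda$ is unique, its support lies in $S$, and*
$$\|\hat\beta_\lambda-\beta^*\|_\infty\le\|H_{SS}^{-1}\|_\infty\big(\lambda+\|X_S^\top\varepsilon\|_\infty/n+\bar r\big).$$

*Proof.* **Step 1:** We bound the remainder. Let $\beta^*_S+\Delta$ minimize (1) among the vectors supported on $S$. Put $u=X_S\Delta$, $d_i=\sigma(x_i^\top\beta^*+u_i)-\sigma(x_i^\top\beta^*)$, and $r=d-Wu$. Then $X_S^\top(\varepsilon-d)/n=\lambda z$ for some $z$ with $\|z\|_\infty\le1$.

Let $\tau=(s/c)^{1/2}\|H_{SS}^{1/2}\Delta\|_2$, so that $\|u\|_\infty\le\|\Delta\|_1\le\tau$. If $\tau=0$, then $r=0$. Otherwise, Lemma 1 and the Cauchy–Schwarz inequality give
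$$\frac cs\,\tau(1-e^{-\tau})\le\frac{u^\top d}n=\Delta^\top\Big(\frac{X_S^\top\varepsilon}n-\lambda z\Big)\le(\lambda+\zeta)\tau.$$
Thus $\tau\le-\log(1-\ell)$. Since $\tau h(\tau)$ is increasing, Lemma 1 also gives
$$\|r\|_1/n\le h(\tau)\,u^\top d/n\le(\lambda+\zeta)\,\tau h(\tau)\le\bar r.$$

**Step 2:** We check dual feasibility. The entries of $\tilde X$ are at most $2-\gamma$ in modulus, and $\tilde X^\top WX_S=0$. Hence
$$X_{S^c}^\top(\varepsilon-d)/n=\lambda Mz+\tilde X^\top(\varepsilon-r)/n$$
has sup-norm at most $(1-\gamma)\lambda+\xi+(2-\gamma)\bar r<\lambda$. The restricted minimizer therefore solves (1).

By strict convexity in $X\beta$, all solutions have the same fitted values and hence the same $\hat z$. They all vanish outside $S$, and they coincide because $X_S$ is injective. The error bound follows from $H_{SS}\Delta=X_S^\top(\varepsilon-r)/n-\lambda z$. ∎

In the next two lemmas and in the proof of Theorem 1(b), $\theta$ is sufficiently small in terms of $c,\gamma,\delta$. Constants in $O(\cdot)$ depend only on $c$ and $\gamma$. Terms $o(1)$ vanish as $s\to\infty$ for fixed $\theta$, uniformly in $\lambda$. The set of coupling rows is denoted by $\mathcal I$, and $|\mathcal I|/n\to1-2\theta$.

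**Lemma 3** (Design conditions). *For large $s$ and any signs $v_{oj}$, Design I belongs to $\mathcal C$. Its columns and coefficients satisfy the bounds in Theorem 1(b).*

*Proof.* The bounds on the entries, the column norms, the sparsity, and the coefficients follow directly from the construction and $n/s\to\infty$.

All coupling rows have true logit $\theta$. By the sign symmetries, they contribute nothing to the entries of $H$ between different groups, the decoys, and the baseline predictor. So $H_{SS}$ consists of a scalar $w_0$ for the baseline predictor and the block
$$w_1\Pi_1+w_2\Pi_2+EH_0E^\top,\qquad H_0=\begin{pmatrix}J+J_1&-J\\-J&J+J_2\end{pmatrix}.$$
Here $\Pi_1,\Pi_2$ are the zero-sum projections of $G_1,G_2$, the columns of $E$ are the indicators of these groups, $J_1=\omega^2q_5$, and $J_2=q_3/(T-\eta)^2$. We have
$$w_0,w_1,w_2\to(1-2\theta)w(\theta)>c,\qquad mJ\to(1+3\theta)c,\qquad mJ_1\to0,\qquad kJ_2\to1.$$

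Let $D=\operatorname{diag}(m,k)$. The eigenvalues on the range of $E$ are those of $D^{1/2}H_0D^{1/2}$. This matrix tends to $\operatorname{diag}((1+3\theta)c,1)$ because $k/m\to0$. Thus Assumption 1 holds.

The inverse of the block is $\Pi_1/w_1+\Pi_2/w_2+ED^{-1}H_0^{-1}D^{-1}E^\top$. Since $\det H_0=J(J_1+J_2)+J_1J_2$, the absolute row sums of $H_0^{-1}$ are at most $1/J+2/J_2$ and $2/J_2$. With $\|\Pi_g\|_\infty\le2$ and $c<1/4$, we obtain
$$\|H_{SS}^{-1}\|_\infty\le8+1/c+O(\theta)\le3/c.$$

For a decoy $j$, equation (3) gives $H_{Sj}=(1-\gamma)J\,E(1,-1)^\top$. The corresponding row of $M$ has $\ell_1$-norm $(1-\gamma)J(J_1+J_2)/\det H_0\le1-\gamma$. For $j\in G_3$, we have $H_{Sj}=0$. For $j\in G_4$, we have $\|H_{Sj}\|_1=m\omega q_5\le1/s$, so that this row of $M$ has norm $o(1)$. Thus Assumption 2 holds. ∎

Write $\nu=\sqrt{\log p/(2n)}=c\varphi/s$, and note that $\nu\to0$.

**Lemma 4** (Noise in Design I). *If $p\ge s^K$, the signs $v_{oj}$ can be chosen such that the following statements hold with probability tending to one.*

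*(i) The sum of $\varepsilon_i/n$ is $o(1/s)$ over each of blocks 1 and 2. It is $o(1)$ over $\mathcal I$ and over each other block.*

*(ii) $\max_{j\in G_1}|\sum_{i\in\mathcal I}X_{ij}\varepsilon_i|/n\le2\theta^2\nu$.*

*(iii) There is a set of decoys whose average column $\bar x$ satisfies*
$$\frac1n\sum_{i\in\mathcal I}\bar x_i\varepsilon_i\ge(1-3\theta)\nu,\qquad\Big(\frac1n\sum_{i\in\mathcal I}\bar x_i^2\Big)^{1/2}\le12\nu+\frac1s.$$

*Proof.* Claim (i) follows from Chebyshev's inequality and $n/s\to\infty$. By Hoeffding's inequality, the maximum in (ii) is at most $\sqrt{\log s/n}\le2\theta^2\nu$ with probability at least $1-2/s$.

For (iii), draw the $v_{oj}$ as independent uniform signs. They do not affect the law of the responses. We have $\sum_{i\in\mathcal I}X_{ij}\varepsilon_i=\sum_ov_{oj}Y_o$, where $Y_o$ is a signed sum of the 32 residuals in orbit $o$. By the law of large numbers, $V^2=\sum_oY_o^2$ satisfies $V^2/n\to(1-2\theta)w(\theta)$ in probability. We now condition on the responses.

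Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1) concerns sums of independent centered variables that are bounded by $a$ and have total variance $V^2$. Such a sum exceeds $xV$ with probability at least $e^{-(1+\theta)x^2/2}$, provided that $x$ is large and $xa/V$ is small in terms of $\theta$. Since $\log p=o(n)$, we may take $x=(1-\theta)\sqrt{2\log p}$. For this choice, $xV/n\ge(1-3\theta)\nu$.

The decoys exceed this level independently, each with probability at least $p^{\theta-1}$. There are at least $p/2$ decoys, and $p^\theta\ge s^4$. Hence at least $s^3$ of them exceed the level with probability tending to one. Select the first $s^3$ of these.

Given the set of exceeding decoys, the selected vectors $v=(v_{oj})_o\in\{\pm1\}^N$ are independent with a common mean $\mu$. As in the standard level-one inequality, Jensen's inequality gives
$$e^{\|\mu\|_2^2}\le\mathbb E\big(e^{\mu^\top v}\mid\text{exceedance}\big)\le p\,e^{\|\mu\|_2^2/2},$$
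so that $\|\mu\|_2^2\le2\log p$. By Markov's inequality, the average $\bar v$ of the selected vectors satisfies $\|\bar v-\mu\|_2^2\le N/s^2$ with probability at least $1-1/s$. Claim (iii) follows because $\sum_{\mathcal I}\bar x_i^2=32\|\bar v\|_2^2$ and $32N\le n$.

Finally, some fixed choice of the signs has a success probability at least as large as the average. ∎

### Proof of Theorem 1(a)

Since $F(\ell)\le\gamma\ell$ and $F(\gamma)<0$, any admissible $\lambda$ satisfies $\varphi+\delta\le s\lambda/c<\gamma$. We may thus assume $\varphi\le1$, which implies $n/s^2\to\infty$. As $\mathbb E\zeta^2\le c/n$, we get $s\zeta\to0$ in probability.

The columns of $\tilde X$ are residuals of $W$-orthogonal projections of columns of $X$. Each coordinate of $\tilde X^\top\varepsilon$ and of $X_S^\top\varepsilon$ therefore has variance at most $n/4$, and its summands are bounded by 2. Put $\nu_0=\nu+\delta c/(2s)\ge(1+\delta/2)\nu$. By Bernstein's inequality, all these coordinates are at most $n\nu_0$ in modulus, except with probability at most
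$$2p\exp\{-2n\nu_0^2/(1+8\nu_0/3)\}\to0.$$

Hence $s(\xi+\gamma\zeta)/c\le\varphi+\delta/2+o(1)$, whereas $F(s(\lambda+\zeta)/c)\ge\varphi+\delta-o(1)$ for all admissible $\lambda$. So (6) holds. Moreover, $\bar r<\lambda$ by (6), and $\|X_S^\top\varepsilon\|_\infty/n\le\nu_0\le\lambda$. Lemma 2 gives the bound $9\lambda/c$. ∎

### Proof of Theorem 1(b)

We use Design I on the event of Lemma 4. Let $\hat\beta$ be any minimizer at any $\lambda>0$. Write $A_g$ for its sum over $G_g$ and $B$ for its sum over the decoys. Put $\hat\pi_i=\sigma(x_i^\top\hat\beta)$, and let $R_r$ be the sum of $(y_i-\hat\pi_i)/n$ over block $r$. Averaging (4) over $G_3$ and over $G_4$ gives
$$|R_4|\le\lambda,\qquad|R_5|\le\lambda.\tag{7}$$
Suppose that $\|\hat\beta-\beta^*\|_\infty<b$, where $b\le\theta^3/3$ is fixed in Step 3. We show in five steps that $F(s\lambda/c)>\varphi-\delta$. A sixth step treats sign recovery.

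**Step 1:** We show that $A_1>0$. Write the fitted logit of a coupling row as $\hat\beta_0+u_i$. Reversing all five signs in an orbit maps $u_i$ to $-u_i$, and
$$\frac{\sigma(a+u)+\sigma(a-u)}2=\frac12+\frac{\sinh a}{2(\cosh a+\cosh u)}.\tag{8}$$
Since $\hat\beta_0>0$, condition (4) for the baseline predictor gives
$$\lambda=\frac1n\sum_{i\in\mathcal I}\{y_i-\sigma(\hat\beta_0+u_i)\}\le\sigma(\theta)-\frac12+o(1)\le\frac\theta4+o(1).\tag{9}$$
The mean response in block 5 is $1-o(1)$. By (7), the fitted probability in this block is at least $3/4-o(1)$. Hence $\omega A_1+A_4\ge1$, and $|A_4|\le2b$ gives $A_1>0$.

**Step 2:** We express $\lambda$ through $R_1$ and $R_2$. Let $\bar z$ be the average of $\hat z$ over $G_1$, and let $\beta^\perp=\Pi_1\hat\beta_{G_1}$. Take the inner product of (4) on $G_1$ with $\beta^\perp$. The block rows drop out. With $u_i'=x_{i,G_1}^\top\beta^\perp$, we get
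$$\lambda\big(\|\hat\beta_{G_1}\|_1-\bar zA_1\big)=\frac1n\sum_{i\in\mathcal I}u_i'\varepsilon_i-\frac1n\sum_{i\in\mathcal I}u_i'\{\hat\pi_i-\sigma(\theta)\}.$$
The last sum is nonnegative. To see this, pair the rows that differ only in the sign of the $G_1$ pattern and use the monotonicity of $\sigma$.

By Lemma 4(ii) and $\|\beta^\perp\|_1\le2\|\hat\beta_{G_1}\|_1$, the right side is at most $4\theta^2\nu\|\hat\beta_{G_1}\|_1$. Since $0<A_1\le\|\hat\beta_{G_1}\|_1$, the left side is at least $\lambda(1-\bar z)\|\hat\beta_{G_1}\|_1/2$. Thus $0\le\lambda(1-\bar z)\le8\theta^2\nu$.

Averaging (4) over $G_1$ gives $\lambda\bar z=R_1+\theta R_2+\omega R_5$. With (7) and $\omega\to0$, we conclude that
$$(1+o(1))\lambda=R_1+\theta R_2+O(\theta^2\nu).\tag{10}$$
In particular, $\lambda=o(1)$, because $|R_r|\le f_r\to0$ for $r=1,2$.

**Step 3:** We show that
$$|B|\le\theta^2,\qquad\frac1n\sum_{i\in\mathcal I}\{\hat\pi_i-\sigma(\theta)\}^2\le\theta^2.\tag{11}$$
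By (7) and $\lambda=o(1)$, the fitted logit $\theta B+A_3$ of block 4 is $o(1)$. As $|A_3|\le2b$, the first bound follows.

For the second bound, replace $\hat\beta_0$ by $\theta$ in the equality in (9), at a cost of at most $b$. By (8),
$$\frac1n\sum_{i\in\mathcal I}\frac{\sinh\theta}2\Big(\frac1{\cosh\theta+1}-\frac1{\cosh\theta+\cosh u_i}\Big)\le b+o(1).$$
Each summand is at least $c_\theta\min(u_i^2,1)$ for a constant $c_\theta>0$. Also, $|\hat\pi_i-\sigma(\theta)|\le b+\min(|u_i|,1)$. The second bound therefore holds once $b$ is small enough in terms of $\theta$. This step exploits that overfitting inflates a nonzero coefficient, an effect that Sur and Candès (2019) study for maximum likelihood.

**Step 4:** We use the decoys. Averaging (4) over the set in Lemma 4(iii) gives
$$\frac1n\sum_{i\in\mathcal I}\bar x_i\varepsilon_i-\frac1n\sum_{i\in\mathcal I}\bar x_i\{\hat\pi_i-\sigma(\theta)\}-R_1+\chi R_2+\theta R_4\le\lambda.$$
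The Cauchy–Schwarz inequality, (7), and (11) yield
$$(1-15\theta)\nu-\theta/s\le(1+\theta)\lambda+R_1-\chi R_2.\tag{12}$$
Set $\ell=s\lambda/c$ and $\rho_r=sR_r/c$. Then (10) and (12) imply
$$(1+o(1))\ell=\rho_1+\theta\rho_2+O(\theta^2\varphi),\tag{13}$$
$$(1-O(\theta))\varphi\le(2+O(\theta))\rho_1-(\chi+O(\theta))\rho_2+O(\theta).\tag{14}$$

**Step 5:** We reduce the problem to one variable. Put $t=\eta-(A_1-A_2)$. The fitted logits of blocks 1 and 2 are $\eta-t-B$ and $\theta\eta-\theta t+\chi B$. By (5),
$$g_x(v):=\frac{\sigma(x)-\sigma(x-v)}{w(x)}=\frac{1-e^{-v}}{1-\sigma(x)(1-e^{-v})}.$$
Lemma 4(i) and the block proportions give
$$\rho_1=(1+o(1))\,g_\eta(t+B)+o(1),\qquad\rho_2=\frac{3+o(1)}\theta\,g_{\theta\eta}(\theta t-\chi B)+o(1).$$
For fixed $B$, both expressions increase with $t$. Since $\sigma(\eta)=\theta$, we always have $\rho_1\le1+O(\theta)$. Since $|B|\le\theta^2$, we also have
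$$\rho_1=1-e^{-t}+O(\theta),\qquad\rho_2=3t+O(\theta)\qquad\text{for }|t|\le3.\tag{15}$$

If $t>3$, then $\rho_2\ge9-O(\theta)$. As $\chi\ge1/3$, the right side of (14) is at most $-1+O(\theta)$, which is impossible.

If $t<-3$, then $\rho_1\le-18$ and $\rho_2\le0$. As $\ell>0$, equation (13) gives $|\rho_1|+\theta|\rho_2|=O(\theta^2\varphi)$. Then $\varphi\ge1$, and the right side of (14) is at most $O(\theta\varphi)$. This is again impossible.

Hence $|t|\le3$. Inserting (3) and (15) into (14) shows that $\varphi=O(1)$ and
$$\varphi\le2(1-e^{-t})-(2-\gamma)t+O(\theta)=F(1-e^{-t})+O(\theta).$$
By (13), $\ell=1-e^{-t}+O(\theta)$. Since $F$ is Lipschitz on $[-20,0.96]$, we obtain $\varphi\le F(\ell)+O(\theta)<F(\ell)+\delta$. This proves the sup-norm claim.

**Step 6:** Suppose instead that $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^*)$. Then $\bar z=1$, so (10) holds. All decoy coefficients vanish, so $B=0$, and $\hat\pi_i$ does not depend on the sign of the decoy pattern. Thus $\sum_{\mathcal I}\bar x_i\{\hat\pi_i-\sigma(\theta)\}=0$, and (12) holds. Step 5 again gives $F(\ell)>\varphi-\delta$. ∎

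### Proof of Theorem 2(a)

On $\mathcal T_\lambda$, we have $\zeta\le\|X^\top\varepsilon\|_\infty/n\le\lambda/4$ and $\xi\le\gamma\lambda/4$.

**Step 1:** Let $\lambda\le\gamma c/(5s)$. In Lemma 2, we then have $\ell\le\gamma/4$ and
$$\bar r\le\frac{(\lambda+\zeta)\ell}{2(1-\ell)}\le\frac{5\gamma\lambda}{24}.$$
So (6) holds, and $\|\hat\beta_\lambda-\beta^*\|_\infty\le1.5\|H_{SS}^{-1}\|_\infty\lambda\le1.5\sqrt s\,\lambda/c$.

**Step 2:** Let $\lambda>\gamma c/(5s)$. Convexity of the loss gives $\|\hat\beta_\lambda\|_1\le\|\beta^*\|_1+\|\hat\beta_\lambda-\beta^*\|_1/4$. Hence $\|\hat\beta_\lambda-\beta^*\|_1\le8\|\beta^*\|_1/3$. Moreover,
$$c\|\beta^*\|_2^2\le\beta^{*\top}H\beta^*\le\sup_xx^2w(x)\le4/e^2.$$
Together, these bounds give $\|\hat\beta_\lambda-\beta^*\|_\infty\le2\sqrt{s/c}\le10(s/c)^{3/2}\lambda/\gamma$.

**Step 3:** In both cases of the theorem, on $\mathcal T_{\lambda^*}$, the error is at most $C\lambda$ at every grid point $\lambda\ge\lambda^*$. We conclude as Li and Lederer do. All tests between such points pass, so $\hat\lambda\le\lambda^*$. The test between $\hat\lambda$ and $\lambda^*$ bounds the error by $3C\lambda^*$. Any coefficient above $6C\lambda^*$ in modulus thus has an estimate above $3C\hat\lambda$ in modulus. ∎

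### Proof of Theorem 2(b)

We use Design II with fixed large $s$ and let $n\to\infty$.

**Step 1:** We check the design conditions. Let $v$ equal $1$ on $G_1$ and $-1/2$ on $G_2$, and let $v'$ equal $1/2$ on $G_1$ and $1$ on $G_2$. These vectors are orthogonal and have squared norm $5m/4$. Their projections $P,P'$ satisfy $\|P\|_\infty=\|P'\|_\infty=1.2$. With $\Pi=\Pi_1+\Pi_2=I-P-P'$, the limits are
$$X_S^\top X_S/n\to(1-\theta+O(1/s))\Pi+(1+7.5\theta^2)P+P',$$
$$4H_{SS}\to(1-\theta+O(1/s))\Pi+(1+7.5\theta^2)P+4w(\sqrt{5\theta})P'.$$
Also, $1-5\theta/4\le4w(\sqrt{5\theta})\le1$, $\|H_{S^cS}\|_\infty\to2.25\theta$, and $\|\beta^*\|_2=\sqrt5\,\theta$. The four stated bounds follow.

**Step 2:** We pass to the limiting path. There are finitely many types of rows, and their proportions converge. The loss thus converges in probability, uniformly on compact sets, to a limit with positive definite Hessian. For $\lambda\ge1/s$, all minimizers have $\ell_1$-norm at most $s\log2$. Strong convexity of the limit on this ball gives
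$$\sup_{\lambda\ge1/s}\|\hat\beta_\lambda-\beta_\lambda\|_\infty\to0\quad\text{in probability},$$
where $\beta_\lambda$ is the unique minimizer of the limiting problem.

Averaging a vector within the groups leaves the block rows unchanged, minimizes the limiting loss of the coupling rows, and does not increase the penalty. So $\beta_\lambda$ is constant on the groups. Let $A_g$ be its group sums, and put $V=A_1-A_2/2$ and $U=A_1/2+A_2$. Define
$$R_1=\frac{1.6}s\Big(\frac12-\sigma(V)\Big),\quad R_2=\frac{12}s\Big(\frac12-\sigma(\theta V+A_3)\Big),\quad R_3=\theta\alpha\{\sigma(\sqrt{5\theta})-\sigma(\alpha U)\}.$$
With subgradients $z_g\in\partial|A_g|$, the averaged optimality conditions can be solved to give
$$R_1+\theta R_2=0.8\lambda(z_1-z_2/2),\qquad R_3=0.8\lambda(z_1/2+z_2),\qquad R_2=\lambda z_3.\tag{16}$$

**Step 3:** We locate the jump. If $A_1\ne0$, then (16) gives $0.4\lambda\le0.8/s+\theta\lambda$. Hence
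$$A_1=0\qquad\text{for }\lambda\ge2.2/s.\tag{17}$$

Let $\lambda\le3/s$. Then $|R_3|\le3.6/s$, while $\theta\alpha$ is of order $s^{-1/2}$. So $\alpha U$ is close to $\sqrt{5\theta}=2.5\alpha T$, and $U\ge2T$ for large $s$. In addition, $|R_2|\le3/s$ gives $|\theta V+A_3|\le\log3$.

If $\lambda\in[2.2/s,3/s]$, then $V=-U/2\le-T$, and therefore $A_3\ge\theta^2\sqrt m-\log3$.

If $\lambda\le1.8/s$, then $V\ge-4$. Indeed, $V\le0$ implies $A_2=0.8(U-V/2)>0$, so that $z_2=1$. Then (16) gives $R_1\le0.41\lambda$, and hence $\sigma(V)\ge0.038$. It follows that $A_3\le2$ in this range.

Thus, with probability tending to one, each coordinate of $\hat\beta_\lambda$ in $G_3$ is at least $0.34\,\theta^2\sqrt s$ on $[2.2/s,3/s]$ and at most $0.01\,\theta^2\sqrt s$ on $[1/s,1.8/s]$.

**Step 4:** We run the tests. Let $\lambda'$ be the largest grid point in $[1/s,1.8/s]$, and let $\lambda''$ be a grid point in $[2.2/s,3/s]$. Since $C(\lambda'+\lambda'')\le6C/s\le0.2\,\theta^2\sqrt s$, the test between them fails. Hence $\hat\lambda>1.8/s$.

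If $\hat\lambda\ge\lambda''$, then (17) shows that the coordinates of $\hat\beta_{\hat\lambda}$ in $G_1$ tend to zero. They are not selected, and their error tends to $\theta/\sqrt m>\theta/\sqrt s$.

If $\hat\lambda<\lambda''$, then the test between $\hat\lambda$ and $\lambda''$ passes. For $j\in G_1$, this gives
$$|(\hat\beta_{\hat\lambda})_j|\le C(\hat\lambda+\lambda'')+o(1)\le\tfrac83C\hat\lambda+o(1)<3C\hat\lambda,$$
so that again $\hat S\cap G_1=\emptyset$. The same test shows that the coordinates in $G_3$ are at least $0.14\,\theta^2\sqrt s\ge\theta/\sqrt s$. This proves part (b).

**Step 5:** We verify the Remark. Omit $G_3$ and block 2 from the construction. Steps 1 to 3 then apply with $R_2=0$ and without the statements on $A_3$. For $\lambda\le1.8/s$, we have $A_1=0.8(V+U/2)\ge0.8(T-4)$. By (17), the coordinates in $G_1$ change by more than $\theta/\sqrt s$ between $\lambda'$ and $\lambda''$. The test therefore fails whenever $C\le\theta\sqrt s/6$, and $\hat S\cap G_1=\emptyset$ follows as in Step 4. ∎
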